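\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\title[On the exact price of unchaining]{On the exact price of unchaining in monotone hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{abstract}
Single linkage is the only hierarchical clustering method which fixes ultrametric spaces, never raises a merging height when points are added, and never merges two points before a chain joins them. We determine how much of this characterization must be given up to remove the chaining effect, in the sense of Hartigan consistency in $\br^m$, $m\geq 2$. If the second and third conditions may fail by factors $a_n$ and $b_n$ on spaces with $n$ points, the threshold is $a_nb_n=(\log n/\kappa_m)^{1/m}$, where $\kappa_m$ is the critical mean degree of continuum percolation. In particular, monotonicity under adding points can be kept exactly. We give an explicit method which fixes ultrametric spaces, is monotone, excisive and scale equivariant, is Lipschitz in the Gromov-Hausdorff sense with constant as close to $1$ as desired, and converges to the cluster tree of every uniformly continuous density in every dimension $m\geq 2$.
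\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Kleinberg \cite{Kle} exhibited three natural requirements which no partitioning method can meet at once. For hierarchical clustering ($HC$) with merging heights, the obstruction turns into a uniqueness theorem. Carlsson and M\'emoli \cite{CM} showed that three similar requirements single out single linkage ($SL$), and that $SL$ is stable in the Gromov-Hausdorff sense. Their main axiom concerns all distance non-increasing maps. Mart\'inez-P\'erez \cite[Corollary 3.7]{M3} found a characterization which only involves inclusions. Write $u_X$ for the ultrametric that a method assigns to $(X,d)$ and $u_{SL}$ for the one given by $SL$. Then $SL$ is the only method with the following properties.
\begin{itemize}
\item[A1)] If $d$ is an ultrametric, then $u_X=d$.
\item[A2)] If $X$ is a subspace of $Y$, then $u_Y\leq u_X$ on $X$.
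\item[A3)] $u_X\geq u_{SL}$.
\end{itemize}
Property $A2$ says that new data never undo a merger. We call such methods \emph{monotone}.

The drawback of $SL$ is the \emph{chaining effect}, to which Hartigan \cite{H} gave a statistical meaning. A method is \emph{consistent} if, on large samples from a density $f$, it places different components of $\{f\geq\lambda\}$ in disjoint clusters. In dimension $m\geq2$, $SL$ is not consistent: two dense regions are joined across the valley between them before either has collected its own isolated points. Only a weaker, fractional, consistency holds \cite{H,P95}.

The methods $SL(\alpha)$ and $SL^*(\alpha)$ of \cite{M1} were designed against chaining. They keep $A1$ and $A3$, so they must lose $A2$, and they also lose stability \cite{M2,M3}. On the statistical side, robust single linkage is consistent \cite{CDKL,EBW}, and so are versions of DBSCAN \cite{WLR} and the methods of \cite{RS}, which are moreover stable for the Gromov-Hausdorff-Prokhorov distance. These depend on a smoothing parameter adjusted to the sample size, and they do not fix ultrametric spaces. The density-sensitive methods of \cite{CM2} respect injective distance non-increasing maps, and hence satisfy $A2$. But that condition and $A1$ already force $SL$, as the identity map $(X,d)\to(X,u_{SL})$ shows. Axioms for trees without heights and for population cluster trees are studied in \cite{KDGT} and \cite{AC}.

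This leaves open which of $A1$, $A2$, $A3$ has to be relaxed to remove the chaining effect, and by how much. We answer this question with Hartigan's notion of chaining. Keep $A1$, and allow $A2$ and $A3$ to fail by factors $a_n$ and $b_n$ on spaces with $n$ points. Let $\kappa_m$ be the critical mean degree of continuum percolation in $\br^m$, and let
\[\Lambda_n:=\Big(\frac{\log n}{\kappa_m}\Big)^{1/m}.\]
We prove that a consistent method exists if $\liminf a_nb_n/\Lambda_n>1$, and that none exists if $\liminf a_nb_n/\Lambda_n<1$. See Theorem \ref{Th: price}.

The main case is $a_n=1$. Here $A1$ and $A2$ give $u_X\leq u_{SL}$, so no merger may be postponed, and the approach of \cite{M1} and of robust single linkage is not available. We bring the right mergers forward instead. A long, tightly connected set is allowed to gather the points near it at a reduced height. The resulting method, \emph{halo linkage}, satisfies $A1$ and $A2$. It is excisive, scale equivariant and Lipschitz in the Gromov-Hausdorff sense, with constant arbitrarily close to $1$. See Theorem \ref{Th: properties}. One explicit version, which refers neither to the sample size nor to the dimension, converges to the cluster tree of every uniformly continuous density in every dimension $m\geq 2$. See Theorem \ref{Th: consistent}. A second method, which is not stable, shows that $A1$ and $A2$ are also compatible with the minimax order of convergence. See Theorem \ref{Th: rate}.

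Several ingredients come from earlier work. The lower bound is a quantitative form of Hartigan's percolation argument. The idea that large $SL$ clusters signal high density is in \cite{H,P95,St}, and attaching border points to a core goes back at least to DBSCAN \cite{EKSX}. The estimates of Section \ref{Subsection: estimates} are standard in the theory of random geometric graphs \cite{P03}, and Lemma \ref{Lemma: gauges} follows the renormalization scheme of Gou\'er\'e \cite{Go}.

Table \ref{table} compares the methods.

\section{Background and notation}\label{Section: background}

An $HC$ method $\T$ assigns to each finite metric space $(X,d)$ an ultrametric $u=u_X$ on $X$. The corresponding dendrogram is the family of partitions $\theta_X(h)$, $h\geq0$, whose \emph{blocks} are the classes of the relation $u\leq h$.

A \emph{$t$-chain} is a finite sequence of points with consecutive distances at most $t$. A set is \emph{$t$-connected} if any two of its points are joined by a $t$-chain inside it, and a \emph{$t$-component} is a maximal $t$-connected subset. Then $u_{SL}(x,y)$ is the least $t$ for which a $t$-chain joins $x$ to $y$.

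A method is \emph{permutation invariant} if it commutes with isometries, and \emph{scale equivariant} if it commutes with multiplication of the metric by a constant. It is \emph{rich} if every dendrogram is an output, and \emph{excisive} if $u_B$ is the restriction of $u_X$ for every block $B$ of every $\theta_X(h)$. The Gromov-Hausdorff distance $d_{GH}(X,Y)$ is half of the least distortion $\max|d(x,x')-d(y,y')|$ of a correspondence between $X$ and $Y$. A method is \emph{$C$-Lipschitz} if
\[d_{GH}\big((X,u_X),(Y,u_Y)\big)\leq C\,d_{GH}(X,Y)\]
for all $X,Y$. This implies that it is \emph{stable}, that is, continuous for $d_{GH}$.

\begin{definition}
Let $a_n,b_n\geq1$. A method satisfies \emph{$A2$ up to $a_n$} if $u_Y\leq a_{\#Y}\,u_X$ on $X$ whenever $X\subset Y$. It satisfies \emph{$A3$ up to $b_n$} if $u_{SL}\leq b_{\#X}\,u_X$ for every metric space $X$ with sufficiently many points.
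\end{definition}

\begin{remark}\label{Remark: below}
$A1$ and $A2$ up to $a_n$ imply $u_Y\leq a_{\#Y}\,u_{SL}$. Indeed, two-point subspaces are ultrametric, so $u_Y\leq a_{\#Y}\,d$, and the ultrametric inequality carries this bound along chains. This is the argument of \cite[Proposition 3.4]{M3}.
\end{remark}

Throughout, $m\geq2$ and a \emph{density} is a uniformly continuous probability density $f$ on $\br^m$. Such a function is bounded, and $\{f\geq\lambda\}$ is compact for $\lambda>0$. We denote by $X_n$ a sample of $n$ independent points from $f$, with the Euclidean metric. \emph{With high probability} (whp) means with probability tending to $1$ as $n\to\infty$.

\begin{definition}[\cite{H}]
$\T$ is \emph{consistent in $\br^m$} if for every density $f$, every $\lambda>0$ and any two different components $A,A'$ of $\{f\geq\lambda\}$, whp the smallest blocks containing $A\cap X_n$ and $A'\cap X_n$ are disjoint. Nothing is required if one of these two sets is empty.
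\end{definition}

A stronger notion was introduced in \cite{EBW}. Let $M(x,y)$ be the supremum of the $\lambda$ such that $x,y$ lie in one component of $\{f\geq\lambda\}$. Let $\widehat M(x,y)$ be the minimum of $f$ on the smallest block containing $x$ and $y$. The method \emph{converges in merge distortion} if $\max_{x,y\in X_n}|M(x,y)-\widehat M(x,y)|\to0$ in probability. We obtain both properties from the following one.

\begin{definition}
Let $0<\lambda_-<\lambda_+$. A partition of $X_n$ \emph{resolves} $(\lambda_-,\lambda_+)$ if, for every component $A$ of $\{f\geq\lambda_+\}$ which meets $X_n$, it has a block $B$ with
\[A\cap X_n\subset B\subset A_-,\]
where $A_-$ is the component of $\{f\geq\lambda_-\}$ containing $A$.
\end{definition}

\begin{prop}\label{Prop: resolves}
Suppose that for every density and all $0<\lambda_-<\lambda_+$, whp some partition $\theta_{X_n}(h)$ resolves $(\lambda_-,\lambda_+)$. Then $\T$ is consistent and converges in merge distortion.
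\end{prop}

\begin{proof}
A decreasing intersection of compact connected sets is connected. Hence two different components of $\{f\geq\lambda_+\}$ lie in different components of $\{f\geq\lambda_-\}$ when $\lambda_-$ is close to $\lambda_+$. This gives consistency.

Fix $\delta>0$. Whp all the pairs $((j-1)\delta,j\delta)$, $j\geq2$, are resolved, since only finitely many impose a condition. If $M(x,y)>j\delta$, then $\widehat M(x,y)\geq(j-1)\delta$. Thus $\widehat M\geq M-2\delta$.

Suppose now that $\widehat M(x,y)\geq(j+1)\delta$. Let $A$ be the component of $\{f\geq j\delta\}$ containing $x$, and let $B$ be the corresponding block. Follow a ray from $x$ until $f$ first equals $(j+\frac12)\delta$. Around that point there is a ball contained in $A$, of radius depending only on $f$ and $\delta$, on which $f<(j+1)\delta$. Whp all such balls meet $X_n$. So $B$ is not contained in the smallest block containing $x$ and $y$. Blocks containing $x$ are nested, hence $y\in B$ and $M(x,y)\geq(j-1)\delta$. Thus $\widehat M\leq M+3\delta$.
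\end{proof}

Let $\cH_\lambda$ be a homogeneous Poisson process of intensity $\lambda$ in $\br^m$. Let $\lambda_c\in(0,\infty)$ be the critical intensity for the existence of an infinite $1$-component. With $v$ the volume of the unit ball, we put $\kappa_m:=v\lambda_c$. We use two known facts, together with their rescalings to $t$-components, for which the critical intensity is $\lambda_ct^{-m}$.

\begin{itemize}
\item[(P1)] \cite[Section 10.1]{P03} If $\lambda<\lambda_c$, the probability that the $1$-component of $0$ in $\cH_\lambda\cup\{0\}$ has at least $j$ points decays exponentially in $j$.
\item[(P2)] \cite{PP}, \cite[Proposition 10.13]{P03} If $\lambda>\lambda_c$ and $0<\gamma<1$, there is $c>0$ such that for large $s$, with probability at least $1-e^{-cs^\gamma}$, the set $\cH_\lambda\cap[0,s]^m$ has exactly one $1$-component of diameter greater than $s^\gamma$, and this component has diameter at least $s/2$.
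\end{itemize}

\textbf{Notation}: Let $Q(z,r):=z+[-r,r]^m$. Let $N:=n^{1/m}$, $Y_n:=NX_n$ and $f_n(y):=f(y/N)$. For $\lambda>0$ let
\[\tau(\lambda):=\Big(\frac{\lambda_c}{\lambda}\Big)^{1/m},\qquad
\rho(\lambda):=\Big(\frac{\log n}{v\lambda}\Big)^{1/m}=\Lambda_n\,\tau(\lambda).\]
Stopping the sequence of sample points after a Poisson number of terms, we obtain Poisson processes $P_n^\pm$ with intensities $(1\pm n^{-1/4})f_n$ such that whp $P_n^-\subset Y_n\subset P_n^+$. Constants, including those in $O(\cdot)$, never depend on $n$.

\section{Single linkage on random samples}\label{Section: SL}

\subsection{Percolation and connectivity}\label{Subsection: estimates}

Where the density is $\lambda$, long chains appear in $Y_n$ at scale $\tau(\lambda)$, while the last points join them at scale $\rho(\lambda)$. The next three lemmas state this in the form that we need.

\begin{lemma}\label{Lemma: sub}
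If $t<\tau(\lambda)$, then whp every $t$-connected subset of $Y_n\cap\{f_n\leq\lambda\}$ has fewer than $\log^2n$ points.
\end{lemma}

\begin{proof}
Choose $\lambda'>\lambda$ with $\lambda't^m<\lambda_c$. For large $n$, the process $P_n^+\cap\{f_n\leq\lambda\}$ can be coupled as a subset of $\cH_{\lambda'}$. By the Mecke formula and (P1), the expected number of its points whose $t$-component has at least $\log^2n$ points is $O(ne^{-c\log^2n})$.
\end{proof}

\begin{lemma}\label{Lemma: super}
Let $f\geq\lambda$ on a cube $Q$, let $t>\tau(\lambda)$ and $0<\gamma<1$. Whp there is a $t$-connected set $S\subset Y_n\cap NQ$ such that every point of $NQ$ is within distance $N^\gamma$ of $S$.
\end{lemma}

\begin{proof}
Choose $\lambda'<\lambda$ with $\lambda't^m>\lambda_c$. For large $n$, $P_n^-$ can be coupled to contain $\cH_{\lambda'}\cap NQ$. Tile $NQ$ by $O(n)$ congruent cubes of diameter between $N^\gamma/2$ and $N^\gamma$. By (P2) and a union bound, whp each tile contains a $t$-connected subset of $\cH_{\lambda'}$ of diameter at least $cN^\gamma$. By (P2) applied to $NQ$ with exponent $\gamma/2$, whp all these subsets lie in one $t$-component $S$ of $\cH_{\lambda'}\cap NQ$.
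\end{proof}

\begin{lemma}\label{Lemma: connected}
Let $f>\lambda$ on $Q(z,3c)$. Whp any two points of $Y_n\cap NQ(z,2c)$ are joined by a $\rho(\lambda)$-chain in $Y_n\cap NQ(z,3c)$.
\end{lemma}

\begin{proof}
Let $\rho=\rho(\lambda)$ and let $\lambda'>\lambda$ be the minimum of $f$ on $Q(z,3c)$. Tile $\br^m$ by cubic cells of side $\rho/(2\sqrt m)$. Points in the same cell, or in cells sharing a face, are within distance $\rho$. A \emph{window} is a cube made of $\lceil\log n\rceil^m$ cells and contained in $NQ(z,3c)$.

There is $b>0$ such that any $j$ given cells of a window contain no point of $Y_n$ with probability at most $n^{-bj}$. Fix an integer $K\geq2/b$. There are $O(n)$ windows, each with $O(\log^{mK}n)$ sets of $K$ cells. So whp every window has fewer than $K$ empty cells. Assume this.

A \emph{slice} of a window is a layer of its cells with one coordinate fixed, and it is \emph{clean} if none of its cells is empty. Each direction has a clean slice, and slices of different directions share a cell. Hence the sample points in the clean slices of a window form a $\rho$-connected set. If two windows differ by a shift of one cell, some layer parallel to the shift is clean in both. Therefore the sample points in all clean slices of all windows form one $\rho$-connected set $G$.

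Let $p\in Y_n\cap NQ(z,2c)$ and take a window with $p$ in a central cell. Let $B$ be the set of sample points joined to $p$ by $\rho$-chains in this window. It suffices to show that whp $B$ meets $G$ for every $p$. If $B$ misses $G$, it occupies fewer than $K$ slices in each direction, so each coordinate varies by at most $2K\rho$ on $B$. Then $B$ is far from the boundary of the window, and every sample point within distance $\rho$ of $B$ belongs to $B$.

Let $p^-,p^+$ be the points of $B$, possibly equal, with least and greatest first coordinate. The open half-balls of radius $\rho$ to the left of $p^-$ and to the right of $p^+$ are disjoint and contain no sample point. Their union has probability mass at least $\lambda'v\rho^m/n=(\lambda'/\lambda)(\log n)/n$. The expected number of pairs $p^-,p^+$ at distance $O(\rho)$ with these properties is
\[O(n\log n)\Big(1-\frac{\lambda'\log n}{\lambda n}\Big)^{n-2}\longrightarrow0.\qedhere\]
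\end{proof}

\subsection{Distance from $SL$ of a consistent method}

For a method $\T$ and a space $X$ let
\[\Delta^+(X):=\max_{x\neq y}\frac{u(x,y)}{u_{SL}(x,y)},\qquad
\Delta^-(X):=\max_{x\neq y}\frac{u_{SL}(x,y)}{u(x,y)}.\]

\begin{theorem}\label{Th: lower}
For every $c<1$ there is a compactly supported density on $\br^m$ such that every method which is consistent in $\br^m$ satisfies $\Delta^+(X_n)\Delta^-(X_n)\geq c\Lambda_n$ whp.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be small. Choose $f$ attaining its maximum $\lambda$ exactly on two disjoint closed cubes $A,A'$, with $f\geq(1-\varepsilon)\lambda$ on a cube containing both. By Lemma \ref{Lemma: super}, whp there are $x\in A\cap X_n$ and $x'\in A'\cap X_n$ with
\[Nu_{SL}(x,x')\leq\tau((1-2\varepsilon)\lambda).\]

Let $\rho=\rho((1+\varepsilon)\lambda)$ and place in $NA$ a number of order $n/\log n$ of disjoint balls of radius $\rho$. Consider a Poisson process of intensity $f_n$. A given ball contains exactly one of its points, at distance at most $\varepsilon\rho$ from the center, with probability
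$\varepsilon^m\frac{\log n}{1+\varepsilon}\,n^{-1/(1+\varepsilon)}$.
These events are independent, so all of them fail with probability at most $\exp(-c'n^{\varepsilon/(1+\varepsilon)})$. Conditioning the process to have $n$ points gives $Y_n$ and multiplies this bound by $O(\sqrt n)$. Thus, whp some $p\in A\cap X_n$ is at distance at least $(1-\varepsilon)\rho/N$ from all other sample points. For large $n$ this forces $p\neq x$, and $Nu_{SL}(p,x)\geq(1-\varepsilon)\rho$.

By consistency, whp some block contains $p$ and $x$ but not $x'$. Then $u(p,x)<u(x,x')$ and
\[\Delta^+\Delta^-\geq\frac{u(x,x')}{u_{SL}(x,x')}\cdot\frac{u_{SL}(p,x)}{u(p,x)}
\geq(1-\varepsilon)\Big(\frac{1-2\varepsilon}{1+\varepsilon}\Big)^{1/m}\Lambda_n.\qedhere\]
\end{proof}

\section{Basic properties of halo linkage}\label{Section: halo}

Fix $0<\eta<1$.

\begin{definition}
A \emph{gauge} is a continuous non-decreasing function $g\colon[0,\infty)\to[1,\infty)$ such that $g=1$ on $[0,1]$ and $g(s)/s^\eta$ is non-increasing on $[1,\infty)$.
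\end{definition}

The largest gauge is $g_\eta(s):=\max\{1,s^\eta\}$.

\textbf{Notation}: For a gauge $g$, a height $h>0$ and a non-empty finite metric space $S$, let
\[g(h,S):=h\cdot g\Big(\frac{\diam S}{h}\Big).\]

Given two gauges $\sigma\leq\omega$, the dendrogram of \emph{halo linkage}, $HL(\sigma,\omega)$, is defined at each height $h>0$ as follows.
\begin{itemize}
\item[1)] A non-empty set $S\subset X$ is an \emph{$h$-core} if it is $\sigma(h,S)$-connected.
\item[2)] The \emph{$h$-halo} of an $h$-core $S$ is the set of points which can be reached from $S$ by an $\omega(h,S)$-chain whose points are all within distance $g_\eta(h,S)$ of $S$.
\item[3)] $\theta_X(h)$ is the finest partition of $X$ in which every $h$-halo lies in one block.
\end{itemize}

The halo of $S$ contains $S$ and is $\omega(h,S)$-connected. Every point is an $h$-core, and its halo is the closed ball of radius $h$. So $u\leq u_{SL}$, and $\sigma=\omega=1$ gives $SL$.

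\begin{lemma}\label{Lemma: gauge}
Let $g$ be a gauge, $\Phi(h,D):=h\,g(D/h)$ and $C_\eta:=\frac{1+\eta}{1-\eta}$. Then $\Phi$ is increasing in $h$ and non-decreasing in $D$. If $\varepsilon\geq0$ and $D'\geq D-\varepsilon$, then
\[\Phi(h+C_\eta\varepsilon,D')\geq\Phi(h,D)+\varepsilon.\]
\end{lemma}

\begin{proof}
The function $g$ is locally Lipschitz, with $g'=0$ on $[0,1)$ and $0\leq sg'(s)\leq\eta g(s)\leq\eta s$ almost everywhere on $(1,\infty)$. Put $s=D/h$. As a function of $h$, $\Phi$ has derivative $g(s)-sg'(s)\geq1-\eta$. As a function of $D$, it has derivative $g'(s)\in[0,\eta]$. Finally, $(1-\eta)C_\eta\varepsilon-\eta\varepsilon=\varepsilon$.
\end{proof}

Hence cores remain cores and halos grow as $h$ increases. Conditions 1) and 2) involve finitely many non-strict inequalities, continuous in $h$. For small $h$ all halos are points, and for $h\geq\diam X$ there is a single block. Thus $\theta_X$ is a dendrogram.

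\begin{theorem}\label{Th: properties}
$HL(\sigma,\omega)$ satisfies $A1$ and $A2$. It is permutation invariant, scale equivariant, rich, excisive and $\frac{1+\eta}{1-\eta}$-Lipschitz.
\end{theorem}

\begin{proof}
Permutation invariance and scale equivariance are built into the definition.

Let $X$ be ultrametric and let $S$ be an $h$-core with $s=\diam S/h$. A $t$-connected ultrametric space has diameter at most $t$. So $s\leq\sigma(s)\leq\max\{1,s^\eta\}$, which gives $s\leq1$. Then every $h$-halo is $h$-connected, and $u=u_{SL}=d$. This proves $A1$, and with it richness.

If $X\subset Y$, an $h$-core of $X$ is an $h$-core of $Y$, and its halo in $Y$ contains its halo in $X$. This proves $A2$.

Let $B\in\theta_X(h)$ and $h'\leq h$. An $h'$-halo of $X$ which meets $B$ is contained in $B$. It includes its core and the chains that define it, so it is also an $h'$-halo of $B$. Hence $u_B\leq u_X$ on $B$, and $A2$ gives the opposite inequality.

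Consider a correspondence between $X$ and $Y$ of distortion $\varepsilon$, and let $h'=h+C_\eta\varepsilon$. Let $S$ be an $h$-core of $X$ and let $S'\subset Y$ be the set of all partners of its points. Then $\diam S'\geq\diam S-\varepsilon$. By Lemma \ref{Lemma: gauge},
\[g(h',S')\geq g(h,S)+\varepsilon\qquad\text{for }g=\sigma,\ \omega,\ g_\eta.\]
Replacing the points of a chain by partners increases each step by at most $\varepsilon$. Likewise, a partner of $x$ is within $d(x,S)+\varepsilon$ of $S'$. Therefore $S'$ is an $h'$-core, and its halo contains every partner of every point in the halo of $S$. It follows that $u_Y(y,y')\leq u_X(x,x')+C_\eta\varepsilon$ whenever $y,y'$ are partners of $x,x'$. By symmetry, the correspondence has distortion at most $C_\eta\varepsilon$ for the two ultrametrics.
\end{proof}

\begin{remark}\label{Remark: size}
If $X$ has $n$ points and $S$ is an $h$-core, then $s=\diam S/h$ satisfies $s\leq n\sigma(s)$. Hence $s\leq n^{1/(1-\eta)}$, and $A3$ holds up to $\omega(n^{1/(1-\eta)})$.
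\end{remark}

\begin{remark}
The $\sigma(h,S)$-component containing an $h$-core $S$ is again an $h$-core, with a halo at least as large. So only the at most $2n-1$ blocks of the $SL$ dendrogram need to be examined. For each of them, the heights at which points enter its halo are given by a minimax path problem. The dendrogram is thus computed with $O(n^3)$ comparisons and inversions of the functions $\Phi$.
\end{remark}

\begin{definition}
The \emph{logarithmic gauges} are $\sigma(s)=1+\frac\eta2\log\max\{1,s\}$ and $\omega=\sigma^2$.
\end{definition}

\begin{example}
Let $k$ be large and even. Let $X\subset\br$ consist of the groups $\{0,1,\dots,k\}$ and $\{2k,2k+1,\dots,3k\}$, the bridge $\{k+2,k+4,\dots,2k-2\}$ and the point $-3$. Then $SL$ joins the two groups at height $2$, before $-3$ is attached.

Take the logarithmic gauges and $h$ with $h\,\sigma(k/h)=1$. Both groups are $h$-cores. Since $\sigma(h,X)\to1$ as $k\to\infty$, every other core is a point or lies inside a group. The halo of the first group contains $-3$, but no halo advances more than $O(k^\eta)$ along the bridge. So $-3$ joins the first group while the two groups are still apart.
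\end{example}

\section{Consistency of halo linkage}\label{Section: consistency}

\subsection{Gauges of least growth}

The logarithmic gauges work in all dimensions at once. To reach the bound of Theorem \ref{Th: lower} we need gauges adapted to $m$, with $\sigma$ close to $1$. Monotonicity causes a difficulty here. Any configuration that merges early occurs with positive frequency in a large sample, also in the valleys, and it merges early there too. We must keep these mergers from percolating.

Let $P\subset\br^m$ be locally finite and $L\geq1$. Two points $p,p'\in P$ are \emph{$L$-linked} if they lie in the $1$-halo of a $1$-core of diameter at most $L$. Such a halo has diameter at most $3L$. Let $E(z,L)$ be the event that a sequence of $L$-links leads from $Q(z,L)$ to the complement of $Q(z,5L)$. This event is increasing in $P$. Stopping at the first exit, we see that it depends only on $P\cap Q(z,8L)$.

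\begin{lemma}\label{Lemma: gauges}
Let $0<\varepsilon\leq\eta$ and $\mu=\lambda_c(1+\varepsilon)^{-m}$. There are gauges $\sigma\leq\omega$ with
\[\sigma(s)\to1+\varepsilon,\qquad\omega(s)\sim(1+\varepsilon)\Big(\frac{m\log s}{\kappa_m}\Big)^{1/m}\qquad(s\to\infty),\]
and scales $L_k=100^kL_0$ such that the probability $\pi_k$ of $E(0,L_k)$ for $\cH_\mu$ tends to $0$.
\end{lemma}

\begin{proof}
Let $q(t,j)$ be the probability that the $t$-component of $0$ in $\cH_\mu\cup\{0\}$ has at least $j$ points. Let $K=1001^{2m}$ and consider the inequality
\begin{equation}\label{Eq: rare}
\mu\,(1600L_k)^m\,q(t,L_k/2)\leq\frac{2^{-k}}{4K}.
\end{equation}
By (P1), we can fix $L_0\geq e^{1/\eta}$ so that \eqref{Eq: rare} holds for $t=1$ and all $k\geq 0$. Also by (P1), for each $t<1+\varepsilon$ it holds for all large $k$. So there is a non-decreasing sequence $t_k\to1+\varepsilon$, with $1\leq t_k<1+\varepsilon$, such that \eqref{Eq: rare} holds with $t=t_k$ for every $k$.

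Put $\sigma=\omega=1$ on $[0,L_0]$. Put $\sigma(L_{k+1})=t_k$, and let $\log\sigma$ be linear in $\log s$ on each $[L_k,L_{k+1}]$. The slopes are at most $\log(1+\varepsilon)/\log100\leq\eta$, so $\sigma$ is a gauge. For $s>L_0$ put
\[\omega(s)=\max\Big\{\sigma(s),\ \min\Big\{\Big(\frac s{L_0}\Big)^\eta,\ (1+\varepsilon)\Big(\frac{m\log s}{\kappa_m}\Big)^{1/m}\Big\}\Big\}.\]
This is a gauge because $\log L_0\geq1/\eta$.

Halos of cores of diameter at most $L_0$ are $1$-connected. So $E(0,L_0)$ requires a point of $Q(0,L_0)$ whose $1$-component has at least $4L_0$ points. By the Mecke formula and \eqref{Eq: rare}, $\pi_0\leq1/(4K)$.

Let $L=L_k$ and $L'=100L$. A $1$-core with diameter in $(L,L']$ is $t_k$-connected and has more than $L/2$ points. By the Mecke formula and \eqref{Eq: rare}, $Q(0,8L')$ contains such a core with probability at most $2^{-k}/(4K)$.

Suppose that it contains none and that $E(0,L')$ occurs. Then the links, up to the first exit from $Q(0,5L')$, are $L$-links and have length at most $3L$. They visit a point with supremum norm in $[2L',2L'+3L]$ and another with supremum norm in $[4L',4L'+3L]$. Let $z,z'$ be points of $L\bz^m$ nearest to these two. Both $E(z,L)$ and $E(z',L)$ occur, and $Q(z,8L)$ and $Q(z',8L)$ are disjoint. Since $z,z'\in Q(0,5L')$, there are at most $K$ possible pairs. By independence,
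\[\pi_{k+1}\leq K\pi_k^2+\frac{2^{-k}}{4K}.\]
Induction gives $\pi_k\leq1/(2K)$. Hence $\pi_{k+1}\leq\pi_k/2+2^{-k}$, and $\pi_k\to0$.
\end{proof}

We call these the \emph{$(m,\varepsilon)$-gauges}.

\subsection{Convergence to the cluster tree}

\begin{theorem}\label{Th: consistent}
Let $m\geq2$, and let $\sigma,\omega$ be the logarithmic gauges or the $(m,\varepsilon)$-gauges. For every density on $\br^m$ and all $0<\lambda_-<\lambda<\lambda_+$, whp the partition of $X_n$ given by $HL(\sigma,\omega)$ at height
\[\frac1{\sigma(n^{1/m})}\Big(\frac{\lambda_c}{n\lambda}\Big)^{1/m}\]
resolves $(\lambda_-,\lambda_+)$. In particular, $HL(\sigma,\omega)$ is consistent in $\br^m$ and converges in merge distortion.
\end{theorem}

\begin{proof}
The last sentence follows from Proposition \ref{Prop: resolves}. By scale equivariance we may work in $Y_n$, at height $h=\tau(\lambda)/\sigma(N)$. Note that $h\leq\tau(\lambda)$ and $1/h=O(\log n)$. For both choices of gauges, and every constant $c>0$,
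\begin{equation}\label{Eq: slow}
\begin{gathered}
\sigma(cN)\sim\sigma(cN\log n)\sim\sigma(N),\qquad\sigma(n^c)=O(\sigma(N)),\\
\omega(n^c)=O(\log^2n),\qquad\omega(cN)\geq(1-o(1))\,\sigma(N)\Lambda_n.
\end{gathered}
\end{equation}
Fix levels $\lambda_-<\lambda_1<\lambda_2<\lambda_3<\lambda<\lambda_4<\lambda_+$. All the assertions below hold whp.

\smallskip
\emph{Step 1: the sample points in a component of $\{f\geq\lambda_+\}$ lie in one block.}
Choose $c>0$ so that $f>\lambda_4$ on $Q(z,3c)$ whenever $f(z)\geq\lambda_+$. Cover $\{f\geq\lambda_+\}$ by finitely many cubes $Q(z,c)$ centered in it. Fix $t\in(\tau(\lambda_4),\tau(\lambda))$ and $0<\gamma<\eta$. For each center $z$, Lemma \ref{Lemma: super} gives a $t$-connected set $S_z$ within distance $N^\gamma$ of every point of $NQ(z,3c)$. Its diameter is at least $cN$. By \eqref{Eq: slow}, for large $n$,
\begin{align*}
\sigma(h,S_z)&\geq(1-o(1))\,\tau(\lambda)>t,\\
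\omega(h,S_z)&\geq(1-o(1))\,\rho(\lambda)>\rho(\lambda_4),\\
g_\eta(h,S_z)&\geq h^{1-\eta}(cN)^\eta>N^\gamma.
\end{align*}
The first line says that $S_z$ is an $h$-core. The other two and Lemma \ref{Lemma: connected} show that its halo contains $Y_n\cap NQ(z,2c)$.

If $Q(z,c)$ meets $Q(z',c)$, then $NQ(z,2c)\cap NQ(z',2c)$ contains a cube of side $2cN$, and hence a point of $S_z$. So the two halos meet. The cubes $Q(z,c)$ which meet a connected set $A\subset\{f\geq\lambda_+\}$ have a connected intersection graph. Therefore $Y_n\cap NA$ lies in one block.

\smallskip
\emph{Step 2: every $h$-core $S$ satisfies}
\begin{equation}\label{Eq: cores}
\sigma(h,S)\leq(1+o(1))\,\tau(\lambda),\qquad\omega(h,S)=O(\log^2n),\qquad g_\eta(h,S)=O(N^\eta).
\end{equation}
Remark \ref{Remark: size} and \eqref{Eq: slow} give the second bound, and also $\sigma(h,S)\leq T$ for a constant $T$. Choose $\lambda_0>0$ with $T<\tau(\lambda_0)$. If $S$ has at least $\log^2n$ points, each of them lies in a $T$-connected subset with $\lceil\log^2n\rceil$ points. By Lemma \ref{Lemma: sub}, this subset meets $\{f_n>\lambda_0\}$, a set of diameter $O(N)$. So $\diam S=O(N)$, which is also true if $S$ has fewer points. Now the first bound follows from \eqref{Eq: slow} and the third from the definition of $g_\eta$.

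\smallskip
\emph{Step 3: an $h$-core whose halo meets $Z:=\{f_n\leq\lambda_2\}$ has diameter $O(\log^2n)$.}
Fix $t'\in(\tau(\lambda),\tau(\lambda_3))$. By \eqref{Eq: cores}, the core is $t'$-connected and has a point $y$ within $O(N^\eta)$ of $Z$. By uniform continuity, a $t'$-connected set with $\lceil\log^2n\rceil$ points containing $y$ would lie in $\{f_n\leq\lambda_3\}$. Lemma \ref{Lemma: sub} excludes this, so the core has fewer than $\log^2n$ points.

\smallskip
\emph{Step 4: a block $B$ which meets $\{f_n\geq\lambda_+\}$ lies in one component of $\{f_n\geq\lambda_-\}$.}
Any two points of $B$ are joined by a chain in $B$ each of whose steps lies in the halo of some core $S$ and has length at most $\omega(h,S)=O(\log^2n)$. Along a segment of this length $f_n$ varies by $o(1)$. So it suffices to prove that $B\subset\{f_n\geq\lambda_1\}$.

If this fails, take such a chain from $\{f_n\geq\lambda_+\}$ to $\{f_n<\lambda_1\}$, and keep the part after its last visit to $\{f_n>\lambda_2\}$. Call this part a \emph{crossing}. It lies in $Z$, begins where $f_n\geq\lambda_2-o(1)$ and ends where $f_n<\lambda_1$. Its diameter is at least a constant multiple of $N$, and Step 3 applies to all the cores that it uses.

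For the logarithmic gauges, the steps of a crossing have length at most
\[h\,\omega(O(\log^3n))=O\big((\log\log n)^2/\log n\big)<t'.\]
This contradicts Lemma \ref{Lemma: sub}.

For the $(m,\varepsilon)$-gauges, choose $c'>0$ so that $f$ varies by less than $(\lambda_2-\lambda_1)/3$ on every cube $Q(x,9c')$. Choose $L=L_k$ with $c'N/100<hL\leq c'N$. A crossing has a point $y$ with $f_n(y)=\frac12(\lambda_1+\lambda_2)+o(1)$. Take $z\in hL\bz^m$ with $y\in Q(z,hL)$. Then
\begin{equation}\label{Eq: wall}
Q(z,8hL)\subset\{\lambda_1<f_n<\lambda_2\},
\end{equation}
so the crossing leaves this cube. After dividing by $h$, its steps are $L$-links. Thus $E(z/h,L)$ occurs for $Y_n/h$, and hence for $P_n^+/h$.

The number of $z\in hL\bz^m$ satisfying \eqref{Eq: wall} is bounded, because $\{f>\lambda_1\}$ is bounded. For each of them, the intensity of $P_n^+/h$ on $Q(z/h,8L)$ is at most
\[(1+o(1))\,h^m\lambda_2=(1+o(1))\frac{\lambda_2}{\lambda}\,\mu<\mu.\]
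By Lemma \ref{Lemma: gauges}, a crossing exists with probability at most $O(\pi_k)+o(1)$, which tends to $0$.
\end{proof}

\subsection{The exact price}

For a consistent method with $A1$ and $A2$, Remark \ref{Remark: below} gives $\Delta^+\leq1$, so Theorem \ref{Th: lower} bounds $\Delta^-(X_n)$ from below. A stable method comes arbitrarily close to that bound.

\begin{cor}\label{Cor: sample}
With the $(m,\varepsilon)$-gauges and any compactly supported density, $\Delta^-(X_n)\leq(1+2\varepsilon)\Lambda_n$ whp.
\end{cor}

\begin{proof}
We work in $Y_n$. Fix $t<\tau(\max f)$ and let $S$ be an $h$-core, for any $h>0$. It is $2h$-connected. If $2h\leq t$, Lemma \ref{Lemma: sub} gives $\diam S/h\leq2\log^2n$. If $2h>t$, then $\diam S/h=O(N)$. So every $h$-halo is $h\,\omega(O(N))$-connected, and $\omega(O(N))\leq(1+\varepsilon+o(1))\Lambda_n$.
\end{proof}

A small change gives the same constant on all metric spaces.

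\begin{theorem}\label{Th: price}
Let $m\geq2$, $a_n,b_n\geq1$ and $\Lambda_n=(\log n/\kappa_m)^{1/m}$. Consider the methods which satisfy $A1$, $A2$ up to $a_n$ and $A3$ up to $b_n$.
\begin{itemize}
\item[i)] If $\liminf a_nb_n/\Lambda_n<1$, none of them is consistent in $\br^m$.
\item[ii)] If $\liminf a_nb_n/\Lambda_n>1$, one of them is consistent in $\br^m$ and converges in merge distortion. It can be taken permutation invariant and scale equivariant.
\end{itemize}
\end{theorem}

\begin{proof}
By Remark \ref{Remark: below}, these methods have $\Delta^+(X_n)\Delta^-(X_n)\leq a_nb_n$ for large $n$. So $i)$ follows from Theorem \ref{Th: lower}.

For $ii)$, choose $0<\varepsilon\leq\eta$ with $a_nb_n\geq(1+2\varepsilon)\Lambda_n$ for large $n$, and take the $(m,\varepsilon)$-gauges. In the definition of the halo, replace $\omega(h,S)$ by
\[\omega^*(h,S):=\max\Big\{\sigma(h,S),\ \min\big\{\omega(h,S),\ h\,\omega\big((\#S)^{1/m}\big)\big\}\Big\}.\]
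This is continuous and increasing in $h$, so we obtain an ultrametric $u^*$. Halos can only shrink, and those of single points do not change. Hence $u\leq u^*\leq u_{SL}$, which gives $A1$. Since $\omega^*(h,S)$ does not depend on the ambient space, $A2$ holds as before. On a space with $n$ points every $h$-halo is $h\max\{1+\varepsilon,\omega(n^{1/m})\}$-connected. So $u_{SL}\leq(1+2\varepsilon)\Lambda_nu^*$ for large $n$.

The conclusion of Theorem \ref{Th: consistent} holds for $u^*$. Indeed, Step 4 survives because the blocks are smaller. In Step 1, $\#S_z$ is at least a constant multiple of $n^{1-\gamma}$. Therefore
\[\omega^*(h,S_z)\geq\big((1-\gamma)^{1/m}-o(1)\big)\rho(\lambda),\]
which exceeds $\rho(\lambda_4)$ if $\gamma$ is chosen small enough.

Finally, let the method return $u^*_X$ if $X$ is ultrametric, and $a_{\#X}\,u^*_X$ otherwise. It has the same blocks as $u^*$, and it satisfies $A1$, $A2$ up to $a_n$ and $A3$ up to $b_n$.
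\end{proof}

\section{Rate of convergence}\label{Section: rate}

Halo linkage detects density through a phase transition, and our proof gives no rate for it. For $\beta$-H\"older densities, the minimax resolution in the level has order $(\log n/n)^{\beta/(2\beta+m)}$, up to a logarithmic factor \cite{WLR}. We show that $A1$ and $A2$ allow this resolution at each fixed level.

The \emph{lune} of two points $x\neq y$ is the set of points $z$ with $d(x,z)<d(x,y)$ and $d(y,z)<d(x,y)$, as in the relative neighbourhood graph \cite{To}. Let $\nu(x,y)$ be the number of points of $X$ in it. Given a non-decreasing sequence $k_n\geq1$, let
\[w(x,y):=\frac{d(x,y)}{\min\{1+\nu(x,y),\,k_{\#X}\}}.\]
For \emph{lune linkage}, $LL$, the height $u(x,y)$ is the minimum, over all sequences of points from $x$ to $y$, of the largest value of $w$ on a step.

\begin{prop}
$LL$ is permutation invariant and scale equivariant, and it satisfies $A1$ and $A2$. If $k_3\geq2$, it is not stable.
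\end{prop}

\begin{proof}
The two invariance properties are clear. In an ultrametric space all lunes are empty, so $w=d=u$. Adding points can only decrease $w$. If $X=\{x,y,z\}$ with $d(x,y)=1$ and the other two distances slightly less than $1$, then $u(x,y)=\frac12$. In the limiting equilateral space, $u(x,y)=1$.
\end{proof}

\begin{theorem}\label{Th: rate}
Let $0<\beta\leq1$, $k_1=1$ and, for $n\geq 2$,
\[\varepsilon_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+m}},\qquad k_n=\Big\lceil n^{\frac{2\beta}{2\beta+m}}(\log n)^{\frac m{2\beta+m}}\Big\rceil.\]
For every $\beta$-H\"older density on $\br^m$ and every $\lambda>0$ there is $C$ such that, whp, some partition of $X_n$ given by $LL$ resolves $(\lambda-C\varepsilon_n,\lambda+C\varepsilon_n)$.
\end{theorem}

\begin{proof}
Let $k=k_n$, let $v'$ be the volume of the lune of two points at distance $1$ in $\br^m$, and define $r$ by $nv'\lambda r^m=k$. Then $r^\beta=O(\varepsilon_n)$ and $k\varepsilon_n^2\geq\log n$. We use the height $r/k$. The constants in $O(\cdot)$ do not depend on $C$, which is taken large.

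For sample points $x\neq y$ write $q=d(x,y)/r$, and call them \emph{adjacent} if $w(x,y)\leq r/k$. This means that $q\leq1$ and $1+\nu(x,y)\geq kq$. Given $x,y$ with $q\leq1$, the variable $\nu$ is binomial with mean $\bar\nu=kq^m(f(x)+O(\varepsilon_n))/\lambda$. By Bernstein's inequality and a union bound, whp all such pairs have $|\nu-\bar\nu|=O(\sqrt{\bar\nu\log n}+\log n)$. Hence
\begin{equation}\label{Eq: lune}
\frac{1+\nu}k=\frac{q^mf(x)}\lambda+O(\varepsilon_n),\qquad\nu\leq2\bar\nu+O(\log n).
\end{equation}

Suppose that $x,y$ are adjacent and $f(x)\leq\lambda-C\varepsilon_n/3$. If $q\geq\frac14$, the first estimate gives $q\leq q-C\varepsilon_n/(12\lambda)+O(\varepsilon_n)$, which is false. So $q<\frac14$ and $\bar\nu\leq kq^m\leq kq/4$. The second estimate gives $kq=O(\log n)$, and so
\[d(x,y)=O(r\log n/k)=o(n^{-1/m}).\]
By Lemma \ref{Lemma: sub}, a sequence of adjacent points inside $\{f\leq\lambda-C\varepsilon_n/3\}$ therefore has diameter $o(n^{-1/m}\log^2n)=o(r)$. Along it, and along any segment of length at most $r$, the function $f$ varies by $O(\varepsilon_n)$. Thus a block which meets $\{f\geq\lambda+C\varepsilon_n\}$ stays in $\{f\geq\lambda-2C\varepsilon_n/3\}$, and it lies in one component of $\{f\geq\lambda-C\varepsilon_n\}$.

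Let $U$ be the $r$-neighbourhood of $\{f\geq\lambda+C\varepsilon_n\}$, on which $f\geq\lambda+C\varepsilon_n/2$. Let $\delta=C\varepsilon_n/(8m\lambda)$. If $x\in U$ and $1-\delta\leq q\leq1$, then $q^mf(x)/\lambda\geq1+C\varepsilon_n/(4\lambda)$ for large $n$. By \eqref{Eq: lune}, $x$ and $y$ are adjacent.

Now let $x,x'\in U\cap X_n$ with $0<d(x,x')\leq r$. The points at distance $(1-\delta/2)r$ from both form an $(m-2)$-sphere of radius at least $r/2$. Any sample point within $\delta r/2$ of this sphere is adjacent to both $x$ and $x'$. That region has volume at least $c\,\delta^2r^m$, with $c$ depending only on $m$, and $f\geq\lambda$ on it. Given $x,x'$, it contains no sample point with probability at most $\exp(-c'C^2\log n)\leq n^{-3}$. So whp all such pairs $x,x'$ lie in a common block.

Finally, $nr^m/\log n\to\infty$, so whp every point of $\{f\geq\lambda+C\varepsilon_n\}$ is within $r/3$ of $X_n$. Any two sample points in one component of this set are then joined by an $r$-chain in $U\cap X_n$, and they lie in one block.
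\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $SL$ & $SL(\alpha)$ & $HL$ & $LL$\\
\hline
Permutation invariant & \yes & \yes & \yes & \yes\\
\hline
Rich & \yes & \yes & \yes & \yes\\
\hline
$A1$ & \yes & \yes & \yes & \yes\\
\hline
$A2$ & \yes & \no & \yes & \yes\\
\hline
$A3$ & \yes & \yes & \no & \no\\
\hline
Stable & \yes & \no & \yes & \no\\
\hline
Consistent, $m\geq2$ & \no & ? & \yes & \yes\ (H\"older densities)\\
\hline
\end{tabular}
\medskip
\caption{Comparison of the methods. $HL$ uses the logarithmic gauges and $LL$ the sequence of Theorem \ref{Th: rate}. The first two columns are from \cite{M3,H}.}
\label{table}
\end{table}

\section{Conclusions}\label{Section: conclusions}

Properties $A1$, $A2$ and $A3$ force single linkage, and any version of $A2$ and $A3$ with bounded factors still forces the chaining effect. The factor needed to escape it in $\br^m$ is $(\log n/\kappa_m)^{1/m}$, and it can be divided freely between $A2$ and $A3$. If it is charged entirely to $A3$, then exactness on ultrametric spaces and monotonicity under new data are both preserved. Halo linkage also preserves excisiveness and Gromov-Hausdorff stability, at a price on random samples arbitrarily close to the optimal one.

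As with $SL$, the Lipschitz bound is additive, while the relevant heights tend to $0$ as the sample grows. It therefore protects the estimated tree only against perturbations which are small compared with those heights. We have not obtained a rate of convergence for halo linkage. The boundary case $\liminf a_nb_n/\Lambda_n=1$ of Theorem \ref{Th: price} and the consistency of $SL(\alpha)$ are also left open.

\end{document}
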